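\documentclass[11pt]{amsart}
\usepackage{hyperref,amssymb,mathtools}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
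\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Strongly polynomial scaling of implicit tensors]{Partial minimization of exponential sums and strongly polynomial scaling of implicit tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a polynomial in $n$ variables with nonnegative coefficients and degree at most $D$ in each variable, which is available only through its values. We give a randomized algorithm that finds a minimum point of $P(e^{\x})-\s\T\x$, when one exists, within distance $\eps$. It uses an expected number $\poly(n,D)\log\log(1/\eps)$ of evaluations and real operations. The algorithm is told a bound on the range of the coefficients, but its cost does not depend on this bound, on $\s$, or on the eigenvalues of the Hessian. Hence a scalable $m_1\times\cdots\times m_d$ tensor can be scaled to prescribed slice sums, with relative error $\eps$ in every entry, from $\poly(m_1+\cdots+m_d)\log\log(1/\eps)$ total sums of its scalings. Similar bounds hold for maximum entropy distributions and for the capacity of a polynomial. Randomization cannot be avoided: a deterministic algorithm needs a number of evaluations exponential in $d$, even to fit the slice sums within $1/5$.
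\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $S\subset\Z^n\cap[-D,D]^n$ be a set that spans $\R^n$, let $b_\ba>0$ for $\ba\in S$, and let $\s\in\R^n$. Consider the Laurent polynomial $P(\z)=\sum_{\ba\in S}b_\ba\z^\ba$ and the strictly convex function
\begin{equation}\label{deff}
f(\x)=\sum_{\ba\in S}b_\ba(\x)-\s\T\x,\qquad b_\ba(\x)=b_\ba e^{\ba\T\x}.
\end{equation}
We assume that
\begin{equation}\label{feas}
\s=\sum_{\ba\in S}q_\ba\ba\quad\textrm{for some numbers } q_\ba>0.
\end{equation}
This is necessary for $f$ to have a critical point. It is also sufficient, since then $f(\x)=\sum(b_\ba(\x)-q_\ba\ba\T\x)$ tends to infinity with $\|\x\|$. Denote by $\x^\star$ the unique minimum point of $f$. Our only access to $P$ is an oracle that evaluates it at positive points. The set $S$ is unknown, and may have exponentially many elements.

The basic example is the scaling of a nonnegative $m_1\times\cdots\times m_d$ tensor to prescribed slice sums \cite{Sin64,Fri11}. Here $D=1$, $n\le m_1+\cdots+m_d$, and the numbers $b_\ba(\x)$ are the nonzero entries of a scaling. The oracle returns their sum, which is less than one step of Sinkhorn's algorithm requires. For many tensors that are too large to be written down this sum is easy to compute \cite{ABA23,HSZKC20}.

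Friedland \cite{Fri19} treats tensor scaling as partial minimization of a strictly convex function. He proves that a greedy choice of the mode converges geometrically, with the factor $1-\frac1{(d-1)\kappa}$, where $\kappa$ is the ratio of the extreme eigenvalues of the Hessian on a sublevel set. No function of the dimensions bounds $\kappa$. The later estimates in \cite{Car22,LHCJ22} also depend on the entries. On the other hand, as recalled in \cite{Fri19}, a quadratic function has conjugate coordinates $\bp_1\T\x,\ldots,\bp_n\T\x$. In these coordinates $n$ partial minimizations suffice, whatever $\kappa$ is. We ask whether a bound free of all condition numbers holds for $f$.

Our main result, Theorem \ref{main}, says that it does. Given any $M$ with $1/M\le b_\ba\le M$ for all $\ba\in S$, a randomized algorithm finds $\x$ with $\|\x-\x^\star\|\le\eps$ in an expected number
\begin{equation}\label{mainbound}
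\poly(n,D)\,\log\log(1/\eps)
\end{equation}
of operations. The output is always correct. The bound does not involve $M$, $\s$, the coefficients or their number.

Throughout, $0<\eps<1/10$, and $\poly$ denotes an absolute polynomial. An \emph{operation} is an oracle call, an arithmetic operation or a comparison of real numbers, an evaluation of $\exp$ or $\log$, or a draw of a uniform or Gaussian random variable. Thus the words ``strongly polynomial'' refer to the real number model, and \eqref{mainbound} makes no claim about bit lengths. Irrational operations are natural here, as the scaling of a $2\times2$ matrix already extracts a square root. The polynomial in \eqref{mainbound} has high degree, and we do not try to lower it.

The algorithm chooses the vectors $\bp_1,\ldots,\bp_n$ among the exponents of $P$.

\medskip
\noindent\qquad\textbf{Algorithm}
\begin{itemize}
\item[] Set $\x_0=\0$ and $E_0=\emptyset$.
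\item[] for $k:=1,\ldots,n$
\item[] \quad find $\x_k\in\x_{k-1}+E_{k-1}^\perp$ and $\bp_k\in S$ which is heavy at $\x_k$
\item[] \quad $E_k=E_{k-1}\cup\{\bp_k\}$
\item[] end
\end{itemize}
Roughly, $\bp_k$ is heavy if it is not in the span of $E_{k-1}$ and its term is much larger than the partial gradient of $f$ along $E_{k-1}^\perp$. The coordinate $\bp_k\T\x$ then has nearly its final value, and is frozen. We run this loop twice. The first run is randomized. It replaces the sum in \eqref{deff} by its largest term, and ends within distance $e^{\poly(n,D)}$ of $\x^\star$. The second run is deterministic, and ends at a point from which Newton's method converges quadratically.

We now compare \eqref{mainbound} with earlier work. Singh and Vishnoi \cite{SV14} and Straszak and Vishnoi \cite{SV19} maximize entropy with an evaluation oracle by the ellipsoid method. B\"urgisser, Li, Nieuwboer and Walter \cite{BLNW20} give interior point methods for an explicitly listed $P$. These bounds grow with the range of the coefficients, or as $\s$ approaches the boundary of the feasible set. Bounds independent of the data were found for matrices by Linial, Samorodnitsky and Wigderson \cite{LSW00}, and for frames by Diakonikolas, Tzamos and Kane \cite{DTK23} and Dadush and Ramachandran \cite{DR24}. The best of them use $\poly(n)\log(1/\eps)$ operations. They hold in a more restrictive model than ours, but they rely on the special form of the input. Tensors behave differently: Franks and Reichenbach \cite{FR21} show that already for $d=3$ all accurate scalings can have $\|\x\|$ exponentially large.

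The results just quoted make the error in the value of $f$, or its gradient, small. This is much weaker than approximating $\x^\star$. For instance, let
\[
f(\x)=e^{x_1}+4e^{-x_1}+\sum_{i=2}^{n-1}\cosh(x_i-2x_{i-1})+e^{-x_{n-1}}\cosh x_n .
\]
At the minimum $x_1>\log2$, $x_i>2x_{i-1}$ for $1<i<n$, and $x_n=0$. So an error of $1$ in $x_n$ changes $f$ and $\nabla f$ by only $O(2^{-2^{n-2}})$.

Several ideas in the proofs are borrowed. Fixing one variable after each approximate solution comes from Tardos's method in linear programming \cite{Tar86}; see also the layers of Vavasis and Ye \cite{VY96}. Lemma \ref{wls} is a classical fact on weighted least squares \cite{Ste89,BT90}. Part (1) of Lemma \ref{isol} is the isolation lemma \cite{MVV87,KS01}. The line search in Lemma \ref{cert} is a randomly perturbed relative of Dinkelbach's iteration \cite{Din67}. The change of covariance in Lemma \ref{locate} is in the spirit of the rescaled perceptron \cite{DV08}.

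The paper is arranged as follows. In Section \ref{sec:partial} we show that the partial minima of $f$ are stable, with a constant that depends only on $n$ and $D$. In Section \ref{sec:conv} we find $\x^\star$ deterministically from a bound $R\ge\|\x^\star\|$, at a cost proportional to $\log R$. We deduce that for explicit rational data the point $\x^\star$ can be approximated in polynomial time on a Turing machine. Section \ref{sec:pl} treats an auxiliary piecewise linear problem with an inexact oracle. In Section \ref{sec:main} we use it to remove $R$, and prove \eqref{mainbound}. Section \ref{sec:tensor} gives the applications to tensors, Schr\"odinger bridges and entropy maximization. In Section \ref{sec:lower} we show that a deterministic bound independent of $M$ must be at least $\frac12(8/7)^d$, already for positive $2\times\cdots\times2$ tensors.

\section{Partial minima of exponential sums}\label{sec:partial}
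Here $D$ is a positive integer and $\|\cdot\|$ is the Euclidean norm. Put
\[
\ell=4nD,\qquad K=\ell^{n+2}.
\]
Each $\ba\in S$ has $\|\ba\|\le\ell/4$, and $|S|\le\ell^n$. If $\bp_1,\ldots,\bp_n$ are linearly independent integer vectors of norm at most $\ell/2$, then Cramer's rule and Hadamard's inequality give
\begin{equation}\label{cramer}
\|\bv\|\le K\max_i|\bp_i\T\bv|\quad\textrm{for all }\bv\in\R^n.
\end{equation}
Let $E\subset S$ be linearly independent. We write $L=E^\perp$, and $\Pi$ for the orthogonal projection on $L$. Let $S_E=\{\ba\in S:\Pi\ba\ne\0\}$. The vectors $\Pi\ba$ span $L$. As $\|\Pi\ba\|^2$ is a ratio of two integer Gram determinants, we have
\begin{equation}\label{basic}
\|\Pi\ba\|\ge 1/K\ \textrm{ for }\ba\in S_E,\qquad \sum_{\ba\in S}\|\ba\|\le\sum_{\ba\in S}\|\ba\|^2\le K.
\end{equation}

\begin{lemma}\label{wls}
Let $w_\ba>0$ and $\theta_\ba\in\R$ for $\ba\in S_E$. Assume that $\bv\in\R^n$ satisfies $\sum_{\ba\in S_E}w_\ba(\ba\T\bv-\theta_\ba)\Pi\ba=\0$. Then
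\[
\|\bv\|\le K\max\Big(\max_{\ba\in S_E}|\theta_\ba|,\ \max_{\bp\in E}|\bp\T\bv|\Big).
\]
\end{lemma}
\begin{proof}
If $L=\{\0\}$ this is \eqref{cramer}. Otherwise fix $(I-\Pi)\bv$ and view the assumption as the normal equations for $\Pi\bv$ in a basis of $L$. Solve them by Cramer's rule, and expand both determinants by the Cauchy--Binet formula. This expresses $\bv$ as a convex combination of vectors $\bv_B$. Here $B\subset S_E$ runs over the sets for which $E\cup B$ is a basis, $\ba\T\bv_B=\theta_\ba$ for $\ba\in B$, and $\bp\T\bv_B=\bp\T\bv$ for $\bp\in E$. The weight of $\bv_B$ is proportional to $\det(\Pi B)^2\prod_{\ba\in B}w_\ba$. Apply \eqref{cramer} to each $\bv_B$.
\end{proof}

Denote by $\m(E,\x)$ the minimum point of $f$ on $\x+L$. Thus $\m(\emptyset,\x)=\x^\star$, and $\m(E,\x)=\x$ if $|E|=n$. Condition \eqref{feas} does not involve the coefficients. So the partial minima exist for any other positive coefficients $b'_\ba$, and we denote them by $\m'(E,\x)$.

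\begin{lemma}\label{stab}
For all $\x,\x'\in\R^n$ the following inequalities hold.
\begin{enumerate}
\item $\displaystyle\|\m'(E,\x')-\m(E,\x)\|\le K\max\Big(\max_{\ba\in S_E}\big|\log\frac{b'_\ba}{b_\ba}\big|,\ \max_{\bp\in E}|\bp\T(\x'-\x)|\Big)$.
\item $\displaystyle\sum_{\ba\in S_E}|b_\ba(\x)-b_\ba(\m(E,\x))|\le K\|\Pi\nabla f(\x)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\m=\m(E,\x)$ and $\m'=\m'(E,\x')$.

\noindent(1) Let $\bv=\m'-\m$. By the mean value theorem there are $w_\ba>0$ with
\[
b'_\ba(\m')-b_\ba(\m)=w_\ba\big(\ba\T\bv+\log(b'_\ba/b_\ba)\big).
\]
Both $\sum b'_\ba(\m')\Pi\ba$ and $\sum b_\ba(\m)\Pi\ba$ equal $\Pi\s$. So Lemma \ref{wls} applies.

\noindent(2) Let $\bv=\x-\m\in L$, and write $b_\ba(\x)-b_\ba(\m)=w_\ba\ba\T\bv$ with $w_\ba>0$. Let $\theta_\ba$ be the sign of $\ba\T\bv$, and let $\bu\in L$ solve $\sum w_\ba(\ba\T\bu-\theta_\ba)\Pi\ba=\0$. Then $\|\bu\|\le K$ by Lemma \ref{wls}, and
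\[
\sum w_\ba|\ba\T\bv|=\sum w_\ba(\ba\T\bu)(\ba\T\bv)=\bu\T\Pi\nabla f(\x).\qedhere
\]
\end{proof}

For the coefficients $b'_\ba=q_\ba$ of \eqref{feas} the minimum point is $\0$. Hence
\begin{equation}\label{radius}
\|\x^\star\|\le K\max_{\ba\in S}|\log(q_\ba/b_\ba)|.
\end{equation}

Let $\rho\ge0$ and $0<\mu\le1/2$. We call $\bp\in S_E$ \emph{$(\rho,\mu)$-heavy at $\x$} if there are positive numbers $u_\ba$, $\ba\in S_E$, such that
\begin{equation}\label{heavy}
\Big|\log\frac{u_\ba}{b_\ba(\x)}\Big|\le\rho\ \textrm{ for all }\ba\in S_E,\qquad K\Big\|\sum_{\ba\in S_E}u_\ba\Pi\ba-\Pi\s\Big\|\le\mu u_\bp .
\end{equation}
The numbers $u_\ba$ need not be computed.

\begin{lemma}\label{freeze}
If $\bp$ is $(\rho,\mu)$-heavy at $\x$ then
\[
\|\m(E\cup\{\bp\},\x)-\m(E,\x)\|\le2K(\rho+\mu).
\]
Hence, if each $\bp_k$ in the algorithm is $(\rho,\mu)$-heavy at $\x_k$ with respect to $E_{k-1}$, then
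\begin{equation}\label{drift}
\|\m(E_k,\x_k)-\x^\star\|\le2kK(\rho+\mu),\qquad \|\x_n-\x^\star\|\le2nK(\rho+\mu).
\end{equation}
\end{lemma}
\begin{proof}
Choose the coefficients $b'_\ba$ so that $b'_\ba(\x)=u_\ba$ on $S_E$, and let $\m'=\m'(E,\x)$. By Lemma \ref{stab}(2), $|b'_\bp(\m')-u_\bp|\le\mu u_\bp$. Therefore $|\bp\T(\m'-\x)|\le2\mu$. Note that $\m'=\m'(E\cup\{\bp\},\m')$. Two applications of Lemma \ref{stab}(1) give
\[
\|\m'-\m(E,\x)\|\le K\rho,\qquad\|\m'-\m(E\cup\{\bp\},\x)\|\le K\max(\rho,2\mu).
\]
This proves the first claim. Sum it over the rounds, using $\m(E_{k-1},\x_k)=\m(E_{k-1},\x_{k-1})$, to obtain \eqref{drift}.
\end{proof}

The Hessian of $f$ is $H(\x)=\sum b_\ba(\x)\ba\ba\T$. The region in which Newton's method converges does not shrink with its eigenvalues.

\begin{lemma}\label{newton}
Assume that $\|\x-\x^\star\|\le1/K$ and let $\x^+=\x-H(\x)^{-1}\nabla f(\x)$. Then $\|\x^+-\x^\star\|\le K^2\|\x-\x^\star\|^2$.
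\end{lemma}
\begin{proof}
Put $\z=\x^\star-\x$ and $\theta_\ba=e^{\ba\T\z}-1-\ba\T\z$. Then $|\theta_\ba|\le(\ba\T\z)^2\le K\|\z\|^2$. The equation $H(\x)(\x^+-\x)=\nabla f(\x^\star)-\nabla f(\x)$ reads
\[
\sum b_\ba(\x)\big(\ba\T(\x^+-\x^\star)-\theta_\ba\big)\ba=\0 .
\]
Apply Lemma \ref{wls} with $E=\emptyset$.
\end{proof}

\section{The convergence of the algorithm}\label{sec:conv}
If all variables but two are fixed then $P$ has at most $(2D+1)^2$ coefficients, which can be found by interpolation. So $\nabla f(\x)$ and $H(\x)$ cost $\poly(n,D)$ operations. We first explain how to extract individual exponents from the oracle.

Let $T\subset\Z^n\cap[-D,D]^n$ be nonempty, let $c_\ba\in\R$, and put
\begin{equation}\label{defG}
G(\x)=\max_{\ba\in T}(c_\ba+\ba\T\x),\qquad\sigma_\ba(\x)=G(\x)-c_\ba-\ba\T\x .
\end{equation}
We call $\sigma_\ba(\x)$ the \emph{slack} of $\ba$ at $\x$. It is a nonnegative $\ell/2$-Lipschitz function. For $\eta>0$, an \emph{$\eta$-oracle} for $G$ returns at each $\x$ a number $\hat G(\x)$ within $\eta$ of $G(\x)$, and some $\ba\in T$ with $\sigma_\ba(\x)\le\eta$.

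\begin{lemma}\label{term}
Assume that we can evaluate a function $\hat G$ with $|\hat G-G|\le\eta_0$, where $\eta_0>0$ is known. Then a call to a $9\ell^3\eta_0$-oracle for $G$ can be simulated deterministically with $\poly(n,D)$ operations and evaluations of $\hat G$.
\end{lemma}
\begin{proof}
Let $\lambda=16\eta_0$ and $\psi(\bk)=\hat G(\x+\lambda\bk)/\lambda-\|\bk\|^2/8$ for $\bk\in\Z^n$. Start at $\bk=\0$. As long as a neighbor $\bk\pm\be_i$ increases $\psi$ by more than $1/8$, move to it. Since
\[
\psi(\bk)-\psi(\0)\le\sqrt nD\|\bk\|+\tfrac18-\tfrac18\|\bk\|^2\le2nD^2+\tfrac18,
\]
there are at most $17nD^2$ moves. At the last point $\z=\x+\lambda\bk$ put
\[
\alpha_i^\pm=\pm\big(\hat G(\z\pm\lambda\be_i)-\hat G(\z)\big)/\lambda .
\]
The stopping rule gives $\alpha_i^+-\alpha_i^-\le1/2$. Let $\ba\in T$ have slack $0$ at $\z$. By convexity $\alpha_i^--1/8\le a_i\le\alpha_i^++1/8$. This interval has length less than $1$, so it determines $a_i$. Finally, $\sigma_\ba(\x)\le2D\lambda\|\bk\|_1\le9\ell^3\eta_0$.
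\end{proof}

Assume that $|E|<n$. The terms with exponents in the span of $E$ are constant on $\x+L$, and they may be far larger than all the others. We remove them by considering
\[
Q(\x)=\tr(\Pi H(\x))=\sum_{\ba\in S_E}b_\ba(\x)\|\Pi\ba\|^2,\qquad G_E(\x)=\max_{\ba\in S_E}\log b_\ba(\x).
\]
By \eqref{basic},
\begin{equation}\label{QG}
K^{-2}e^{G_E(\x)}\le Q(\x)\le Ke^{G_E(\x)}.
\end{equation}
So Lemma \ref{term}, with $\hat G=\log Q$, gives an $\eta$-oracle for $G_E$, where
\begin{equation}\label{defeta}
\eta=18\ell^3\log K.
\end{equation}

We use the ellipsoid method \cite[Chapter 3]{GLS88} in the following form. It works in a ball $B$ of radius $R$ in an affine subspace of $\R^n$. It proposes points $\x\in B$. For each of them it receives a nonzero vector $\bv$ parallel to the subspace, the \emph{cut}, and keeps the half-space $\{\z:\bv\T(\z-\x)\le0\}$. For $r\le R/2$, after $O(n^2\log(R/r))$ steps no ball of radius $r$ in $B$ has been kept by all the cuts. A step costs $\poly(n)$ operations.

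\begin{theorem}\label{det}
Given $R\ge\max(2,\|\x^\star\|)$, a deterministic algorithm finds a point within $\eps$ of $\x^\star$ in $\poly(n,D)(\log R+\log\log(1/\eps))$ operations.
\end{theorem}
\begin{proof}
Let $\mu=1/(2nK^4)$ and $\tau=\mu e^{-\eta}/K^2$, with $\eta$ given by \eqref{defeta}. In each round we find a $(0,\mu)$-heavy exponent. Consider round $k$, and let $E=E_{k-1}$, $X=\x_{k-1}+L$ and $\m=\m(E,\x_{k-1})$. By \eqref{drift}, $\|\m\|\le R+1$. Run the ellipsoid method in $X$, in the ball of radius $R+2$ about the point of $X$ nearest to $\0$. At a proposed point $\x$ compute $\bg=\Pi\nabla f(\x)$. Stop if $\|\bg\|\le\tau Q(\x)$, and otherwise cut with $\bg$.

Suppose that $\|\bg\|>\tau Q(\x)$. On the segment of length $\tau/2$ from $\x$ in the direction $-\bg$ each $b_\ba(\cdot)$ at most doubles. So the second derivative of $f$ along it is at most $2Q(\x)$. Hence
\[
\bg\T(\m-\x)\le f(\m)-f(\x)\le-\frac\tau2\|\bg\|+\frac{\tau^2}4Q(\x)\le-\frac\tau4\|\bg\|.
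\]
Thus every cut keeps the ball of radius $\tau/4$ about $\m$. The method must stop within $O(n^2\log(R/\tau))$ steps, at a point $\x_k$. Let $\bp_k$ be the exponent returned at $\x_k$ by the $\eta$-oracle for $G_E$. By \eqref{QG}, $Q(\x_k)\le Ke^\eta b_{\bp_k}(\x_k)$. So \eqref{heavy} holds with $u_\ba=b_\ba(\x_k)$.

By \eqref{drift}, $\|\x_n-\x^\star\|\le K^{-3}$. By Lemma \ref{newton}, $j$ Newton steps from $\x_n$ leave an error of at most $K^{-2-2^j}$.
\end{proof}

\begin{corollary}\label{turing}
Assume that $S$ is listed explicitly in binary, and that $b_\ba$, $\s$ and $\eps$ are rational. Then a deterministic Turing machine finds a point within $\eps$ of $\x^\star$ in time polynomial in the length of the input.
\end{corollary}
\begin{proof}
Linear programming gives a solution of \eqref{feas} of polynomial length. So \eqref{radius} gives $R$ with $\log R$ polynomially bounded. Run the $n$ rounds above with $\mu=\eps/(4nK)$, and omit the Newton steps. An exponent of slack at most $1$ is now found by inspection. So we may take $\tau=\mu/(2eK^2)$ and stop a round when $\|\bg\|\le2\tau Q$.

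The numbers $b_\ba(\x)$ may be too long to write down, but their logarithms are not. Let $Z=\max(\|\Pi\s\|,e^{G_E(\x)})$. Then $\bg/Z$ and $Q/Z$ can be computed with error $2^{-j}$ in time polynomial in $j$ and in the lengths of $\x$ and the input. By \eqref{basic} and \eqref{QG}, $Z\le\|\bg\|+K^2Q$. Hence polynomial precision suffices to certify one of the overlapping alternatives $\|\bg\|\le2\tau Q$ and $\|\bg\|>\tau Q$. In the second case $\|\bg\|\ge\tau Z/(2K^2)$. So we can find $\bg/\|\bg\|$ accurately enough for the cut to keep the ball of radius $\tau/8$ about $\m$. This is all that the ellipsoid method with rounding requires \cite[Theorem 3.2.1]{GLS88}. We run it in a rational orthogonal basis of $L$ whose vectors have lengths in $[1/2,1]$.

After each round, round the coordinates of $\x_k$ to multiples of $\eps/(2nK^2)$. This keeps the lengths from growing from round to round. By Lemma \ref{stab}(1) it moves $\m(E_k,\x_k)$ by at most $\eps/(2n)$. Together with Lemma \ref{freeze} this gives a total error of at most $\eps$.
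\end{proof}

\section{A piecewise linear problem}\label{sec:pl}
In this section $G$ is a function of the form \eqref{defG}, given by an $\eta$-oracle. The set $E$ consists of fewer than $n$ linearly independent vectors in $\Z^n\cap[-D,D]^n$, and $L$, $\Pi$ are as before. We look for a nearly stationary point of $G(\x)-\bt\T\x$ on $L$. The ellipsoid method passes through all scales between $\max|c_\ba|$ and $\eta$. We must skip all but polynomially many of them.

Fix a point $\x$, and write $\sigma_\ba=\sigma_\ba(\x)$. The shape of $G$ around $\x$ at the scale $r>0$ is described by
\begin{equation}\label{defh}
h_r(\bu)=\frac{G(\x+r\bu)-G(\x)}r=\max_{\ba\in T}\Big(\ba\T\bu-\frac{\sigma_\ba}r\Big).
\end{equation}
This function is convex in $\bu$ and nondecreasing in $r$. Let $\ba(\bu)$ be a maximizer in \eqref{defh}. Let $\mathrm{gap}(\bu)$ be the difference between the two largest terms, with $\mathrm{gap}(\bu)=\infty$ if $|T|=1$.

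\begin{lemma}\label{isol}
Let $\bu=\bu_0+\bxi$ be an integrable random vector. Assume that $\bu_0,\xi_1,\ldots,\xi_n$ are independent, and that each $\xi_i$ has density at most $1/\nu$.
\begin{enumerate}
\item $\Pr[\mathrm{gap}(\bu)\le\Delta]\le\ell\Delta/\nu$ for all $\Delta\ge0$.
\item Assume that $\nu\le1$, $\Pr[\sigma_{\ba(\bu)}\ge\omega]\ge p>0$ and $0<r'\le\min(r/2,\omega)$. Then $\Ex h_{r'}(\bu)\le\Ex h_r(\bu)-p^2\nu/(4\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Fix everything except $\xi_i$. As a function of $\xi_i$, $h_r(\bu)$ is convex with integer slopes in $[-D,D]$. So it has at most $2D$ breakpoints. With probability at least $1-4D\Delta/\nu$ the distance from $\xi_i$ to each of them exceeds $\Delta$. In that case every term with $a_i\ne a_i(\bu)$ lies more than $\Delta$ below the maximum. Take the union bound over $i$.

\noindent(2) Let $\Delta=p\nu/(2\ell)$. With probability at least $p/2$ we have both $\sigma_{\ba(\bu)}\ge\omega$ and $\mathrm{gap}(\bu)>\Delta$. When $r$ is replaced by $r'$, the largest term then falls by at least $\omega/(2r')\ge\Delta$, and no term rises. So $h_{r'}(\bu)\le h_r(\bu)-\Delta$ on this event.
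\end{proof}

In the next four lemmas we treat a sharp minimum. Let $\bt\in L$, $\|\bt\|\le\ell/4$, and $g(\x)=G(\x)-\bt\T\x$. Assume that we know numbers $\gamma\in(0,1]$ and $R_1$ such that for some $\x^\circ\in L$
\begin{equation}\label{sharp}
\|\x^\circ\|\le R_1,\qquad g(\x)\ge g(\x^\circ)+\gamma\|\x-\x^\circ\|\ \textrm{ for all }\x\in L .
\end{equation}

\begin{lemma}\label{zoom}
Given $\x\in L$, $R\ge\|\x-\x^\circ\|$ and $R'\in[6\eta/\gamma,R]$, a point of $L$ within $R'$ of $\x^\circ$ can be found in $\poly(n)\log(\ell R/(\gamma R'))$ operations.
\end{lemma}
\begin{proof}
Let $r=\gamma R'/(2\ell)$. Run the ellipsoid method in $L$, in the ball of radius $2R$ about $\x$. At a point $\z$ cut with $\Pi\ba-\bt$, where $\ba$ is returned by the oracle, and stop if this vector is $\0$. For all $\z'\in L$,
\[
(\Pi\ba-\bt)\T(\z'-\z)\le g(\z')-g(\z)+\eta .
\]
If $g(\z)>g(\x^\circ)+\eta+\ell r$, then the cut is nonzero and keeps the ball of radius $r$ about $\x^\circ$. Hence some proposed point violates this inequality. So the proposed point with the least value of $\hat G(\z)-\bt\T\z$ has $g(\z)\le g(\x^\circ)+3\eta+\ell r\le g(\x^\circ)+\gamma R'$.
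\end{proof}

The next lemma measures the distance from any point to $\x^\circ$, at a cost that does not depend on this distance. Put $C=320\ell^4/\gamma$.

\begin{lemma}\label{cert}
Given $\x\in L$, one can find in an expected number $\poly(n,D,\log\frac1\gamma)$ of operations a probability vector $(y_\ba)_{\ba\in T}$, listed by its nonzero entries, and a number $\hat\sigma$, such that
\[
\Big\|\sum y_\ba\Pi\ba-\bt\Big\|\le\frac\gamma2,\qquad\max_{y_\ba>0}\sigma_\ba(\x)\le\hat\sigma\le C(\|\x-\x^\circ\|+\eta).
\]
These inequalities imply that $\|\x-\x^\circ\|\le2\hat\sigma/\gamma$.
\end{lemma}
\begin{proof}
Let $\Delta=\|\x-\x^\circ\|$, $\sigma_\ba=\sigma_\ba(\x)$ and $k_r(\bu)=h_r(\bu)-\bt\T\bu$. If the oracle returns $\ba$ at $\x+r\bu$, then
\begin{equation}\label{slope}
(\ba-\bt)\T\bu\ge k_r(\bu)-\eta/r,\qquad\sigma_\ba\le\hat\sigma_\ba\le\sigma_\ba+5\eta,
\end{equation}
where $\hat\sigma_\ba=\hat G(\x)-\hat G(\x+r\bu)+r\ba\T\bu+3\eta$. For a unit vector $\bw\in L$, \eqref{sharp} gives $g(\x+r\bw)-g(\x)\ge\gamma(r-\Delta)-\ell\Delta$. Hence
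\begin{equation}\label{far}
k_r(\bw)\ge\gamma/2\quad\textrm{if } r\ge4\ell\Delta/\gamma .
\end{equation}

\emph{One direction.} Fix a unit vector $\bw\in L$. We find $\ba\in T$ with
\begin{equation}\label{goal}
(\ba-\bt)\T\bw\ge0,\qquad\hat\sigma_\ba\le C(\Delta+\eta).
\end{equation}
A call at $\x+r\bw$ with $r=4\ell(\|\x\|+R_1+\eta)/\gamma$ gives some $\ba$ that satisfies the first inequality. Now repeat the following steps.
\begin{itemize}
\item[(a)] Put $r=\hat\sigma_\ba/(10\ell)$. Stop if $r\le32\ell^3\eta/\gamma$.
\item[(b)] Compute $\hat k$ within $2\eta/r\le\gamma/32$ of $k_r(\bw)$. Stop if $\hat k<\gamma/4$.
\item[(c)] Let $\kappa$ be the integer power of $2$ with $\kappa\le\hat k<2\kappa$, and let $\nu=\kappa/\ell^2$. Draw $\bxi$ uniformly from $[-\nu,\nu]^n$. Replace $\ba$ by the exponent $\ba'$ returned at $\x+r(\bw+\bxi)$.
\end{itemize}
If we stop in (a) then $\hat\sigma_\ba\le C\eta$. If we stop in (b) then $\hat\sigma_\ba\le C\Delta$ by \eqref{far}. In (c) we have $\gamma/8<\kappa\le\ell$, $3\kappa/4\le k_r(\bw)\le9\kappa/4$, $\eta/r\le\kappa/8$ and $\ell\|\bxi\|\le\kappa/4$. So \eqref{slope} gives
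\[
(\ba'-\bt)\T\bw\ge k_r(\bw)-\kappa/2-\eta/r\ge0 .
\]
Moreover $\hat\sigma_{\ba'}\le\ell r+6\eta\le5\ell r$. Thus the next value $r'$ of $r$ is at most $r/2$.

It remains to count the steps (c). Let $\omega$ be a median of $\sigma_{\ba(\bw+\bxi)}$. By Lemma \ref{isol}(1), $\ba'\ne\ba(\bw+\bxi)$ with probability at most $\ell\eta/(r\nu)\le1/4$. So, whatever happened before, $\sigma_{\ba'}\le\omega$ with probability at least $1/4$. Call this a success. If $\omega\le5\eta$, a success is followed by a stop in (a). Otherwise a success gives $r'\le\omega$. Unless we then stop, Lemma \ref{isol}(2) shows that
\[
\Psi_\kappa(r)=\Ex k_r(\bw+\bxi)
\]
falls by at least $\kappa/(16\ell^3)$. For a fixed $\kappa$ the number $\Psi_\kappa(r)$ never increases during the run, and it lies in $[0,3\kappa]$ whenever $\kappa$ is used. Hence each of the $O(\log(\ell/\gamma))$ values of $\kappa$ has $O(\ell^3)$ successes. The expected number of steps is $O(\ell^3\log(\ell/\gamma))$.

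\emph{All directions.} Run the ellipsoid method in $L$, in the ball of radius $2$ about $\0$. At a point $\bu$ find $\ba$ satisfying \eqref{goal} for $\bw=\bu/\|\bu\|$, with any unit $\bw$ if $\bu=\0$. Cut with $\bv=\Pi\ba-\bt$; if $\bv=\0$ we are done. Each cut keeps the half-space $\bv\T\z\le0$. Suppose that the convex hull of the cuts is at distance more than $\gamma/4$ from $\0$. Then some unit vector $\z\in L$ has $\bv\T\z<-\gamma/4$ for all of them, and the ball of radius $\gamma/(4\ell)$ about $\z$ is kept. So after $O(n^2\log(\ell/\gamma))$ steps this distance is at most $\gamma/4$. Minimize $\|\sum y_\ba\Pi\ba-\bt\|$ within $\gamma/4$ over the probability vectors on the exponents found, again by the ellipsoid method. Let $\hat\sigma$ be the largest $\hat\sigma_\ba$ of these exponents.

Finally, $g(\x^\circ)\ge\sum y_\ba(c_\ba+(\ba-\bt)\T\x^\circ)\ge g(\x)-\hat\sigma-\gamma\Delta/2$. With \eqref{sharp} this gives $\Delta\le2\hat\sigma/\gamma$.
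\end{proof}

In the next two lemmas $h_r$ and $\sigma_\ba$ refer to the point $\x^\circ$. For a positive definite matrix $\Sigma$ put
\[
\Phi(r,\Sigma)=\Ex h_r(\bw),\qquad\bw\sim N(\0,\Sigma).
\]
By Jensen's inequality $\Phi\ge h_r(\0)=0$. If the random exponent $\ba(\bw)$ nearly always lies in one hyperplane, then $\Sigma$ can be stretched in the normal direction at little cost.

\begin{lemma}\label{stretch}
Assume that $\bv\T\Sigma^{-1}\bv=1$ and that $\Pr[\bv\T\ba(\bw)\ne\beta]\le\varphi$ for some $\beta\in\R$. Let $\Lambda\ge2$ and $0<r'\le r/\Lambda^2$. Then
\[
\Phi(r',\Sigma+\tfrac12\bv\bv\T)\le(1+5\varphi^{1/4})\Phi(r,\Sigma)+\ell\|\bv\|/\Lambda^2 .
\]
\end{lemma}
\begin{proof}
Let $W=h_r(\bv)+h_r(-\bv)\ge0$. We can write $\bw$ as the sum of $\chi\bv$, where $\chi\sim N(0,1)$, and an independent centered vector. The function $\lambda\mapsto h_r(\lambda\bv)+h_r(-\lambda\bv)$ is even, convex and zero at $0$. So Jensen's inequality gives
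\[
\Phi(r,\Sigma)\ge\Ex h_r(\chi\bv)\ge\tfrac12\Pr[|\chi|\ge1]\,W\ge W/7 .
\]
Let $\zeta\sim N(0,1/2)$ be independent of $\bw$. Both vectors $\bw^\pm=\bw\pm\zeta\bv$ have the law $N(\0,\Sigma+\frac12\bv\bv\T)$. The density of this law with respect to $N(\0,\Sigma)$ has second moment $2/\sqrt3$. Let $F$ be the event that $\bv\T\ba(\bw^+)\ne\beta$ or $\bv\T\ba(\bw^-)\ne\beta$, the maximizers being taken at the scale $r$. By the Cauchy--Schwarz inequality,
\[
\Pr[F]\le4\sqrt\varphi,\qquad\Ex[|\zeta|1_F]\le\sqrt2\,\varphi^{1/4}.
\]
Put $Y=h_{r'}(\bw^+)+h_{r'}(\bw^-)-2h_r(\bw)$. Outside $F$ the convex function $h_r$ has the same supporting slope at both ends of $[\bw^-,\bw^+]$. So it is affine on this segment, and $Y\le0$. In general, \eqref{defh} gives
\[
h_{r'}(\bw+\bu)\le h_{2r'}(\bw)+h_{2r'}(\bu),\qquad h_{2r'}(\lambda\bu)=\lambda h_{2r'\lambda}(\bu)\ \textrm{ for }\lambda>0 .
\]
Hence $Y\le|\zeta|W$ if $|\zeta|\le\Lambda^2/2$, and $Y\le|\zeta|\ell\|\bv\|$ always. Since $\Ex[|\zeta|1_{|\zeta|>\Lambda^2/2}]\le\Lambda^{-2}$, we get $\Ex Y\le7\sqrt2\,\varphi^{1/4}\Phi(r,\Sigma)+\ell\|\bv\|/\Lambda^2$. The increase of $\Phi$ is $\frac12\Ex Y$.
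\end{proof}

\begin{lemma}\label{locate}
There is an absolute constant $c$ with the following property. For $\Lambda=K^c/\gamma^2$, a point of $L$ within $\Lambda^3\eta$ of $\x^\circ$ can be found in an expected number $\poly(n,D,\log\frac1\gamma)$ of operations.
\end{lemma}
\begin{proof}
Put
\[
\varphi=(50n)^{-4},\quad N=\frac{n+1}{\varphi}\lceil c'\log\ell\rceil,\quad J=10n\log(6\ell),\quad U=\lceil J\rceil+192N^2\ell^3+1 .
\]
First choose the absolute constant $c'$ so large that $8U(n+1)\ell^{-c'}\le1/10$. Then choose $c$ so large that
\begin{equation}\label{Lambda}
\Lambda\ge\max\big(20CK/\gamma,\ 80UN\ell^2,\ 10n2^J\big).
\end{equation}
We maintain $\x\in L$, a number $R\ge\|\x-\x^\circ\|$ and a matrix $\Sigma\succeq I$. Initially they are $\0$, $R_1$ and $I$. While $R>\Lambda^3\eta$ we perform the following iteration.
\begin{enumerate}
\item Put $r=R/\Lambda$. Replace $R$ by $r/\Lambda$, and use Lemma \ref{zoom} to update $\x$ accordingly.
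\item Draw independent $\bw_1,\ldots,\bw_N\sim N(\0,\Sigma)$. The call at $\x+r\bw_j$ gives an exponent $\ba_j$, and the estimate $\hat c_j=\hat G(\x+r\bw_j)-\ba_j\T(\x+r\bw_j)$, which is within $2\eta$ of $c_{\ba_j}$.
\item (Stretch.) Suppose that $E$ and the vectors $\ba_j-\ba_1$ do not span $\R^n$. Take $\bv$ orthogonal to all of them with $\bv\T\Sigma^{-1}\bv=1$. Replace $\Sigma$ by $\Sigma+\frac12\bv\bv\T$.
\item (Jump.) Otherwise extend $E$ to a basis by some of the vectors $\ba_j-\ba_1$. Find $\x'\in L$ with $(\ba_j-\ba_1)\T\x'=\hat c_1-\hat c_j$ for these $j$. Apply Lemma \ref{cert} at $\x'$, and put $R'=2\hat\sigma/\gamma$. If $R'<R$, replace $(\x,R)$ by $(\x',R')$.
\end{enumerate}
The inequality $R\ge\|\x-\x^\circ\|$ always holds, so the output is correct. The expected cost of an iteration is polynomial. We show that with probability at least $1/2$ there are at most $8U$ iterations. Restarting after $8U$ iterations then proves the lemma. Note that the next scale $r'=R/\Lambda$ satisfies $r'\le r/\Lambda^2$, and also $r'\le R'/\Lambda$ after a jump. All probabilities that concern one iteration are conditional on the past.

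\emph{Errors.} The slack of $\ba_j$ at $\x^\circ+r\bw_j$ is at most $\eta+\ell r/(2\Lambda)\le\ell r/\Lambda$. By Lemma \ref{isol}(1), the event that $\ba_j\ne\ba(\bw_j)$ for some $j$ has probability at most $N\ell^2/\Lambda$.

Consider next the event that the law of $\ba(\bw)$ gives mass more than $\varphi$ to the complement of the affine hull of the $\ba(\bw_j)$. Split the sample into $n+1$ equal blocks. On this event some block lies in the affine hull of the earlier blocks, whose complement has mass more than $\varphi$. So its probability is at most $(n+1)(1-\varphi)^{N/(n+1)}\le(n+1)\ell^{-c'}$.

Call both events errors. With probability at least $4/5$ the first $8U$ iterations have no error. We now count the stretches and jumps in a run without errors.

\emph{Stretches.} Call $\ba$ active if $\sigma_\ba=0$. The differences of active exponents, together with $E$, span $\R^n$. Otherwise $g$ would be affine near $\x^\circ$ on a line in $L$, contrary to \eqref{sharp}. For active $\ba,\ba'$ and $\bp=\ba-\ba'$ we have
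\[
\Phi(r,\Sigma)\ge\Ex\max(\ba\T\bw,{\ba'}\T\bw)=\sqrt{\bp\T\Sigma\bp/(2\pi)} .
\]
For $\bp\in E$ we have $\bp\T\Sigma\bp=\|\bp\|^2$, as every $\bv$ in step (3) is orthogonal to $E$. Choose a basis among these integer vectors. Its Gram determinant with respect to $\Sigma$ is at least $\det\Sigma$. So Hadamard's inequality gives
\begin{equation}\label{detbound}
\det\Sigma\le\big(3(\Phi(r,\Sigma)+\ell)\big)^{2n}\quad\textrm{for all }r>0.
\end{equation}
Initially $\Phi+\ell\le D\,\Ex\|\bw\|_1+\ell\le2\ell$. A jump does not increase $\Phi$. A stretch multiplies $\det\Sigma$ by $3/2$. If at most $J$ stretches precede it, then $\|\bv\|^2\le\det\Sigma\le2^J$. In that case Lemma \ref{stretch} and \eqref{Lambda} show that it multiplies $\Phi+\ell$ by at most $1+1/(10n)$. So if $j\le J+1$, then \eqref{detbound} after $j$ stretches gives $(3/2)^j\le(6\ell)^{2n}e^{j/5}$. This forces $j\le J$. Hence there are at most $J$ stretches. The initial value of $\Phi$ and all its increases add up to at most $2\ell e^{J/(10n)}=12\ell^2$.

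\emph{Jumps.} In each iteration choose $\omega$ with
\[
\Pr[\sigma_{\ba(\bw)}>\omega]\le\frac1{2N}\le\Pr[\sigma_{\ba(\bw)}\ge\omega].
\]
Call the iteration lucky if all $\ba(\bw_j)$ have slack at most $\omega$. This has probability at least $1/2$. In a lucky jump $\x^\circ$ satisfies the equations of step (4) up to $\omega+4\eta$. By \eqref{cramer}, $\|\x'-\x^\circ\|\le K(\omega+4\eta)$. By Lemma \ref{cert} and \eqref{Lambda},
\[
R'\le10CK(\omega+\eta)/\gamma\le\Lambda\max(\omega,\eta).
\]
So either the run ends, or $r'\le\omega$. In the second case Lemma \ref{isol}(2) applies with $\nu=1$, because $\Sigma\succeq I$. It shows that $\Phi$ falls by at least $1/(16N^2\ell)$. This can happen at most $192N^2\ell^3$ times.

Thus a run without errors has at most $U$ lucky iterations. By comparison with a binomial variable, the probability that $8U$ iterations take place and at most $U$ of them are lucky is less than $1/10$. This proves the claim.
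\end{proof}

We now drop the assumption \eqref{sharp}.

\begin{theorem}\label{pl}
Let $\bt\in\conv\Pi T$, $\delta\in(0,1)$ and $R_0\ge\max_{\ba\in T}|c_\ba|$ be given. There is an explicit $\rho=\eta\,e^{\poly(n,D,\log(1/\delta))}$ with the following property. In an expected number $\poly(n,D,\log\frac1\delta)$ of operations one can find $\x\in L$ and a probability vector $(y_\ba)_{\ba\in T}$ such that
\[
\Big\|\sum y_\ba\Pi\ba-\bt\Big\|\le\delta,\qquad\sigma_\ba(\x)\le\rho\ \textrm{ whenever }y_\ba>0 .
\]
\end{theorem}
\begin{proof}
Let $\delta'=\delta/(13\ell)$ and $\gamma=\delta'/(10n(5nD)^{n^2})$. Let $C$ and $\Lambda$ be the constants above for this $\gamma$, with $2nD$ in place of $D$. Put
\[
\rho=2C(\Lambda^3+1)\eta,\qquad A=\frac{2R_0+\rho}{\delta'},\qquad\tilde G(\x)=\max\big(G(\x),\,2nD\|\x\|_\infty-A\big).
\]
Thus $\tilde G$ has $2n$ artificial exponents $\pm2nD\be_i$. Comparing $\hat G$ with the artificial terms gives a $2\eta$-oracle for $\tilde G$. Let $\tilde\bt=\bt+\delta'\Pi\bxi/\sqrt n$, with $\bxi$ uniform in $[-1,1]^n$, and let $g(\x)=\tilde G(\x)-\tilde\bt\T\x$. As $\|\tilde\bt\|\le\frac32\sqrt nD$, we have $g(\x)\ge\|\x\|/2-A$. Also $g(\0)\le R_0$. So $g$ has a minimum point $\x^\circ$ on $L$, and $\|\x^\circ\|\le4A$.

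At most $(5nD)^{n^2}$ affine hyperplanes of $L$ are spanned by projections of integer points of $[-2nD,2nD]^n$. For a unit vector $\bv\in L$ the density of $\bv\T\tilde\bt$ is at most $n/(2\delta')$. So with probability at least $9/10$ the distance from $\tilde\bt$ to each of these hyperplanes exceeds $\gamma$. By optimality, $\tilde\bt$ lies in the convex hull of the projections of the exponents active at $\x^\circ$. On the above event this polytope has full dimension in $L$ and contains the ball of radius $\gamma$ about $\tilde\bt$. Then \eqref{sharp} holds with $R_1=4A$.

Apply Lemma \ref{locate}, and then Lemma \ref{cert}, to $g$. If \eqref{sharp} holds, we obtain $\x$, $(y_\ba)$ and $\hat\sigma$ with
\begin{equation}\label{check}
\|\x\|\le5A,\qquad\hat\sigma\le\rho,\qquad\Big\|\sum y_\ba\Pi\ba-\bt\Big\|\le2\delta'.
\end{equation}
These inequalities can be checked, and $\hat\sigma$ bounds the slacks by \eqref{slope} whether or not \eqref{sharp} holds. If the computation exceeds ten times the bound on its expected cost, or if \eqref{check} fails, we start again with a new $\bxi$. Each attempt succeeds with probability at least $4/5$.

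Let $\alpha$ be the total weight of the artificial exponents. Since $\bt\in\conv\Pi T$, we have $\tilde G(\x)\ge\bt\T\x-R_0$. Average the terms of $\tilde G$ at $\x$ with the weights $y_\ba$, and use \eqref{check}:
\[
\bt\T\x-R_0-\rho\le\sum y_\ba(c_\ba+\ba\T\x)\le R_0-\alpha A+\bt\T\x+10\delta'A .
\]
So $\alpha\le11\delta'$. Delete the artificial exponents and renormalize. This moves $\sum y_\ba\Pi\ba$ by at most $\alpha\ell$, so its distance from $\bt$ is at most $13\delta'\ell=\delta$. The slacks for $G$ are at most those for $\tilde G$.
\end{proof}

\section{A bound independent of the coefficients}\label{sec:main}
We return to the function \eqref{deff}. A stationary point of the piecewise linear problem need not be close to $\x^\star$, since it ignores all terms much smaller than the largest. It does, however, determine one coordinate.

\begin{lemma}\label{coarse}
Assume that $1/M\le b_\ba\le M$ for all $\ba\in S$, where $M$ is known. There is an explicit $\rho'=e^{\poly(n,D)}$ with the following property. Given $\bar\x\in\R^n$ and a linearly independent $E\subset S$ with $|E|<n$, one can find in an expected number $\poly(n,D)$ of operations a point $\x\in\bar\x+L$ and an exponent $\bp\in S_E$ which is $(\rho',1/2)$-heavy at $\x$.
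\end{lemma}
\begin{proof}
Let $\beta=\|\Pi\s\|$. If $\beta>0$ put
\[
T=S_E\cup\{\0\},\qquad G(\z)=\max\big(G_E(\bar\x+\z),\log\beta\big),\qquad\bt=\frac{\Pi\s}{\beta K^3}.
\]
If $\beta=0$ put $T=S_E$, $G(\z)=G_E(\bar\x+\z)$ and $\bt=\0$. By \eqref{QG} and Lemma \ref{term} we have an $\eta$-oracle for $G$, with $\eta$ as in \eqref{defeta}. We may take $R_0=\log M+\ell\|\bar\x\|$, increased by $|\log\beta|$ if $\beta>0$.

We claim that $\bt\in\conv\Pi T$. For $\beta=0$ this follows from \eqref{feas}. Let $\beta>0$. By \eqref{feas} and Carath\'eodory's theorem, $\Pi\s=\sum_{\ba\in B}w_\ba\Pi\ba$, where $w_\ba\ge0$, $B\subset S_E$, and $E\cup B$ is linearly independent. By \eqref{cramer} there is $\bv\in L$ with $\|\bv\|\le K$ and $\ba\T\bv=1$ on $B$. So $\sum w_\ba=\bv\T\Pi\s\le K\beta$, which proves the claim.

Apply Theorem \ref{pl} with $\delta=K^{-7}$, and let $\z$ and $(y_\ba)$ be its output. Put $\x=\bar\x+\z$, and choose $\bp\in S_E$ with the largest $y_\bp$. To verify \eqref{heavy}, let $\theta=G(\z)$ and define
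\[
\lambda=\begin{cases}K^3\beta&\textrm{if }y_\0>0,\\ K^3e^\theta&\textrm{otherwise,}\end{cases}\qquad u_\ba=\lambda\big(y_\ba+\delta e^{-\theta}b_\ba(\x)\big)\ \textrm{ for }\ba\in S_E .
\]
Here $y_\0=0$ if $\0\notin T$. In both cases $K^3e^{-\rho}\le\lambda e^{-\theta}\le K^3$. Also $b_\ba(\x)\le e^\theta$ on $S_E$, and $b_\ba(\x)\ge e^{\theta-\rho}$ if $y_\ba>0$. Hence the first condition in \eqref{heavy} holds with $\rho'=\rho+4\log K$. By \eqref{basic},
\begin{equation}\label{resid}
\frac1\lambda\Big\|\sum u_\ba\Pi\ba-\Pi\s\Big\|\le\delta+\delta K+\Big\|\bt-\frac{\Pi\s}\lambda\Big\|.
\end{equation}
Since $u_\bp\ge\lambda y_\bp$, it is enough to show that the right side is at most $y_\bp/(2K)$.

Suppose that $y_\0>0$. Then $\bt=\Pi\s/\lambda$, and the right side of \eqref{resid} is at most $2K^{-6}$. On the other hand $Ky_\bp\ge\sum y_\ba\|\Pi\ba\|\ge\|\bt\|-\delta\ge K^{-3}/2$.

Suppose that $y_\0=0$. Then $\Pi\s/\lambda=\beta e^{-\theta}\bt$ and $\beta\le e^\theta$. So the right side of \eqref{resid} is at most $2K^{-3}$. On the other hand $y_\bp\ge1/|S|\ge1/K$.

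As $K\ge64$, the required inequality holds in both cases.
\end{proof}

\begin{theorem}\label{main}
Let $f$ be given by \eqref{deff}, and assume that \eqref{feas} holds. There is a randomized algorithm which, given $n$, $D$, $\s$, $\eps$, an evaluation oracle for $P$, and a number $M$ with $1/M\le b_\ba\le M$ for all $\ba\in S$, returns $\x$ with $\|\x-\x^\star\|\le\eps$. Its expected number of operations is at most $\poly(n,D)\log\log(1/\eps)$.
\end{theorem}
\begin{proof}
Run the algorithm of Section \ref{sec:intro}, using Lemma \ref{coarse} in each round. By \eqref{drift}, $\|\x_n-\x^\star\|\le R=2nK(\rho'+1)$, and $\log R\le\poly(n,D)$. Up to an additive constant the function $\z\mapsto f(\x_n+\z)$ has the form \eqref{deff}, with the coefficients $b_\ba(\x_n)$. Apply Theorem \ref{det} to it.
\end{proof}

The assumption that $S$ spans $\R^n$ is easy to remove. In general $\ker H(\0)=S^\perp$, and by \eqref{feas} the function $f$ is constant along this subspace. Choose a maximal linearly independent set of columns of $H(\0)$, and set the variables of the other columns equal to zero. The remaining coordinate subspace is a complement of $S^\perp$. So the restricted exponents are distinct and span it, and a minimum point on it is a minimum point of $f$. We use this reduction below without comment.

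\section{The scaling algorithm for tensors}\label{sec:tensor}
Let $\cB=[b_{i_1,\ldots,i_d}]$ be a nonnegative $m_1\times\cdots\times m_d$ tensor, and let $n=m_1+\cdots+m_d$. For $\x=(\x_1,\ldots,\x_d)\in\R^n$ put
\[
\cB(\x)=[b_{i_1,\ldots,i_d}e^{x_{1,i_1}+\cdots+x_{d,i_d}}].
\]
The $(j,i)$ slice sum of a tensor is the sum of its entries with $i_j=i$. Let $\s=(\s_1,\ldots,\s_d)\in\R^n$ be positive. Assume that some scaling $\cA$ of $\cB$ has the slice sums $\s$. This happens if and only if some nonnegative tensor with the zero pattern of $\cB$ has these slice sums, which is condition \eqref{feas}. The tensor $\cA$ is then unique. See \cite{Fri11} and the references there.

\begin{corollary}\label{tensor}
Assume that we know $M$ such that the nonzero entries of $\cB$ lie in $[1/M,M]$. Assume that an oracle returns the sum of the entries of $\cB(\x)$ for any $\x$. Then in an expected number $\poly(n)\log\log(1/\eps)$ of operations one can find $\x$ such that, entrywise,
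\[
e^{-\eps}\cA\le\cB(\x)\le e^{\eps}\cA .
\]
\end{corollary}
\begin{proof}
Let $P=\sum b_{i_1,\ldots,i_d}z_{1,i_1}\cdots z_{d,i_d}$, so that $D=1$. The gradient of $f$ is the vector of slice sums of $\cB(\x)$ minus $\s$. So $\cB(\x^\star)=\cA$. Apply Theorem \ref{main} with accuracy $\eps/d$.
\end{proof}

For a fixed $d$ the oracle is a sum of polynomially many terms, and $M$ is read from the entries. For growing $d$, suppose that
\[
b_{i_1,\ldots,i_d}=\tr\big(A_1(i_1)\cdots A_d(i_d)\big),
\]
where the $A_j(i)$ are nonnegative $r\times r$ matrices with nonzero entries in $[1/M_0,M_0]$. Then $M=(rM_0)^d$ is admissible, and the sum of the entries of $\cB(\x)$ is the trace of the product of the matrices $\sum_ie^{x_{j,i}}A_j(i)$. So the expected total cost is $\poly(n,r)\log\log(1/\eps)$. The law of the observations of a hidden Markov chain with $r$ states has this form. Its scaling is the Schr\"odinger bridge problem in which the distribution of the observation is prescribed at each of $d$ times; compare \cite{HSZKC20}.

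Theorem \ref{main} also applies to the capacity
\[
\mathrm{cap}_\s(P)=\inf_{\z>\0}P(\z)/\z^\s .
\]
Let $(\pi_\ba)$ be the probability distribution on $S$ with mean $\s$ that maximizes the entropy $\sum\pi_\ba\log(b_\ba/\pi_\ba)$.

\begin{corollary}\label{maxent}
Let $\s$ lie in the relative interior of $\conv S$. Assume that an evaluation oracle for $P$ and a bound $M$ as in Theorem \ref{main} are given. In an expected number $\poly(n,D)\log\log(1/\eps)$ of operations one can find $\mathrm{cap}_\s(P)$ within a factor $e^\eps$, and a point $\x$ such that $b_\ba(\x)/P(e^\x)$ is within a factor $e^\eps$ of $\pi_\ba$ for every $\ba\in S$.
\end{corollary}
\begin{proof}
The polynomial $z_0P(\z)$ and the vector $(1,\s)$ satisfy \eqref{feas}. Let $(x_0^\star,\x^\star)$ be a minimum point of the corresponding function. Then $e^{x_0^\star}P(e^{\x^\star})=1$, and $\x^\star$ minimizes $\log P(e^\x)-\s\T\x$. By Lagrange multipliers $\pi_\ba=b_\ba(\x^\star)/P(e^{\x^\star})$. The functions $\log P(e^\x)-\s\T\x$ and $\log(b_\ba(\x)/P(e^\x))$ are $\ell$-Lipschitz. Apply Theorem \ref{main} with accuracy $\eps/\ell$.
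\end{proof}

This covers the weighted spanning trees of a graph, where $P$ is evaluated by the matrix-tree theorem. It also covers $P=\det(\sum z_iA_i)$ for positive semidefinite integer matrices $A_i$, where $M=P(\1)$ is admissible. The latter is the scaling problem of Gurvits and Samorodnitsky \cite{GS02}. For matrices of rank one it is frame scaling.

\section{A lower bound for deterministic algorithms}\label{sec:lower}
Dadush, V\'egh and Zambelli \cite{DVZ22} show that no deterministic algorithm solves all linear programs with a number of separation queries that depends only on the dimension. A tensor, in contrast, is determined by finitely many evaluations, and each exact evaluation depends on all its entries. We show that exponentially many may still be needed.

Consider positive $2\times\cdots\times2$ tensors $\cB=[b_\ba]$, indexed by $\ba\in\{0,1\}^d$, and let every prescribed slice sum be $1/2$. All these tensors are scalable. A scaling with total sum $1$ has the entries $b_\ba e^{\ba\T\x-F(\x)}$, where $\x\in\R^d$ and $F(\x)=\log\sum b_\ba e^{\ba\T\x}$. Its slice sums are $\partial_jF(\x)$ and $1-\partial_jF(\x)$. A \emph{measurement} is the exact value at $\cB$ of a linear functional, which may be chosen adaptively. Every entry, slice sum or total sum of a scaling $\cB(\x)$ is a measurement.

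\begin{theorem}\label{lower}
Let $N<\frac12(8/7)^d$ and $\log M\ge100d(33d^2)^N$. Consider any deterministic algorithm that knows $M$, makes at most $N$ measurements and outputs $\x\in\R^d$. Then for some tensor with entries in $[1/M,M]$ its output satisfies $\|\nabla F(\x)-\frac12\1\|_\infty>1/5$.
\end{theorem}
\begin{proof}
We may assume that exactly $N$ measurements are made. Put $r_k=100d(33d^2)^{N-k}$. We answer the measurements while maintaining centers $\y_k\in\R^d$ and families of tensors $\cF_0\supset\cF_1\supset\cdots$. All tensors in $\cF_k$ agree with the first $k$ answers. At most $k$ indices are \emph{dead}, and the others are \emph{live}. The family $\cF_k$ is parametrized by its live entries, which range freely over the box
\begin{equation}\label{box}
|\log b_\ba+\ba\T\y_k|\le r_k .
\end{equation}
The dead entries are affine functions of the live ones, and throughout $\cF_k$ they satisfy
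\begin{equation}\label{dead}
\log b_\ba+\ba\T\y_k\le-r_k .
\end{equation}
Initially $\y_0=\0$ and all indices are live. So all entries lie in $[1/M,M]$.

On $\cF_k$ the next measurement has the form $\lambda+\sum\lambda_\ba b_\ba$, where the sum is over the live indices. Write $r=r_{k+1}$. If all $\lambda_\ba$ vanish, answer $\lambda$, keep the center and shrink the box. Otherwise consider the numbers $\log|\lambda_\ba|-\ba\T\y$ with $\lambda_\ba\ne0$. Let $\y$ be uniform in the cube of half-width $r_k/(2d)$ about $\y_k$. By Lemma \ref{isol}(1), the two largest numbers are within $4r$ of each other with probability at most $32d^2r/r_k<1$. So there is $\y_{k+1}$, with $\|\y_{k+1}-\y_k\|_1\le r_k/2$, at which the number of one index $\bp$ exceeds all the others by more than $4r$. Declare $\bp$ dead, and give the answer
\[
\lambda+\lambda_\bp e^{-\bp\T\y_{k+1}-2r}.
\]
This determines $b_\bp$ as an affine function of the remaining live entries. Let them range over the box \eqref{box} for $k+1$. Then
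\[
\sum_{\ba\ne\bp}|\lambda_\ba|b_\ba\le2^d|\lambda_\bp|e^{-\bp\T\y_{k+1}-3r}\le\tfrac12|\lambda_\bp|e^{-\bp\T\y_{k+1}-2r}.
\]
Hence $b_\bp>0$ and $-3r\le\log b_\bp+\bp\T\y_{k+1}\le-r$. Since $3r+r_k/2\le r_k$, the entry $b_\bp$ and the live entries lie in the old box. This defines $\cF_{k+1}\subset\cF_k$. The older dead entries satisfy \eqref{dead} for $k+1$, as $r_k/2\ge r$.

Let $\x$ be the output. Choose $\y$ with $\|\y-\y_N\|_1\le r_N$ such that $\z=\x-\y$ has $\|\z\|_1\ge r_N=100d$. Take the tensor in $\cF_N$ whose live entries are $e^{-\ba\T\y}$. By \eqref{dead}, $F(\y)\le d\log2\le d$. By convexity, for every live $\ba$,
\[
\nabla F(\x)\T\z\ge F(\x)-F(\y)\ge\ba\T\z-d .
\]
Start from a vertex of $\{0,1\}^d$ that maximizes $\ba\T\z$, and flip each coordinate independently with probability $1/8$. By Markov's inequality the resulting vertex satisfies $(\ba-\frac12\1)\T\z\ge\|\z\|_1/4$ with probability at least $1/2$. It is dead with probability at most $N(7/8)^d<1/2$. So some live vertex satisfies this inequality. Therefore
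\[
\big(\nabla F(\x)-\tfrac12\1\big)\T\z\ge\tfrac14\|\z\|_1-d>\tfrac15\|\z\|_1 .\qedhere
\]
\end{proof}

Thus, for $d\ge2$, a deterministic algorithm needs at least
\[
\min\Big(\frac12\Big(\frac87\Big)^d,\ \frac{\log\log M-\log(100d)}{\log(33d^2)}\Big)
\]
measurements in the worst case. This applies in particular to partial minimization with any deterministic rule that selects the modes from the slice sums. For these tensors \eqref{radius} gives $\|\x^\star\|\le K(\log M+d)$. So, for fixed accuracy and large $M$, the algorithm of Theorem \ref{det} uses $\poly(d)\log\log M$ measurements. Its dependence on $M$ is therefore optimal among deterministic algorithms, up to a factor $\poly(d)$, until the count becomes exponential in $d$. By Corollary \ref{tensor}, randomization removes this dependence.

\end{document}
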